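\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The generalized Halpern iteration without fixed points:\\ minimal displacement and the modulus of squareness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when the residuals of the inexact generalized Halpern iteration converge to the minimal displacement of a nonexpansive mapping that need not have fixed points. Although the weight of the viscosity $\rho$-contraction tends to $0$, it can multiply the limiting residual by a factor as large as $(1+\rho)/(1-\rho)$. For monotone parameters, we give necessary and sufficient conditions for the worst factor over all normed spaces to be $1$ and to be $(1+\rho)/(1-\rho)$, and an exact formula for the transition. The factor $1$ can be achieved, but only with the help of the Mann term of the iteration. For slowly varying parameters, we compute the worst factor in every individual normed space: it is the modulus of squareness of the space at $\rho$.
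\end{abstract}

\section{Introduction}

Let $X\neq\{0\}$ be a real normed space, $T:X\to X$ a nonexpansive mapping and $f:X\to X$ a $\rho$-contraction, where $\rho\in[0,1)$. Dumitru and Leu\c stean \cite{DL} introduced the \emph{inexact generalized Halpern iteration}
\begin{equation}\label{iter}
x_0\in X,\qquad x_{n+1}=\delta_nf(x_n)+\alpha_nx_n+\beta_nTx_n+r_n.
\end{equation}
It contains the iteration of Kanzow and Shehu \cite{KS}, where $f$ is constant, and the sequential averaging method (SAM) \cite{SS}, where $\alpha_n=0$. Assuming that $T$ has a fixed point, they computed rates for $\norm{x_n-Tx_n}\to0$. Rates of metastability in Hilbert spaces followed in \cite{DL2}.

We ask what the residuals do when no fixed point is assumed. They are bounded below by the \emph{minimal displacement}
\[
d(T)=\inf_{p\in X}\norm{p-Tp}.
\]
For the Krasnoselskii--Mann iteration they converge to $d(T)$, by a theorem of Borwein, Reich and Shafrir \cite{BRS}, made quantitative by Kohlenbach \cite{K}. For the Halpern iteration, such convergence was proved with rates by Park and Ryu \cite{PR} in Hilbert spaces and by Lee and Ryu \cite{LR} for Bellman operators. The tight bounds in normed spaces of Bravo, Cominetti and Lee \cite{BCL} assume bounded orbits or a fixed point. We know of no earlier result on the limiting residual of a viscosity iteration when $d(T)>0$.

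Suzuki \cite{Su} showed that strong convergence of viscosity iterations reduces to the case of constant $f$, so one might expect the limit to be $d(T)$ again. This is false even in the Euclidean plane (Subsection \ref{ex1}). The iterates escape to infinity, and $\delta_nf(x_n)$ need not become negligible.

We assume throughout that $\alpha_n,\beta_n,\delta_n\in[0,1]$ and that:
\begin{itemize}
\item[(H0)] $\alpha_n+\beta_n+\delta_n=1$ and $\beta_n\ge\beta$ for some $\beta\in(0,1)$;
\item[(H1)] $\sum_n\delta_n=\infty$;
\item[(H2)] $\eps_n:=\delta_n/(\beta_n+\delta_n)$ is nonincreasing and tends to $0$.
\end{itemize}
Fix these parameters and $\rho$. Let $V_X$ be the least constant such that
\[
\limsup_{n\to\infty}\norm{x_n-Tx_n}\le V_X\,d(T)
\]
for all $T$, $f$, $x_0$ and all $(r_n)$ with $\sum_n\norm{r_n}<\infty$. Put $V=\sup_XV_X$. Then $V\geq1$, and $V=1$ means that the residuals always converge to $d(T)$. The quantity that governs $V$ is
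\begin{equation}\label{defL}
L=\limsup_{n\to\infty}\sum_{\sqrt{v_n}\le k<n}\delta_k,\qquad\text{where}\quad v_n=\sum_{k<n}\alpha_k(1-\alpha_k).
\end{equation}

Our first main result, Theorem \ref{thmA}, states that for $\rho>0$ we have $V=1$ if and only if $L=0$, and $V=\frac{1+\rho}{1-\rho}$ if and only if $L=\infty$. Moreover, if $n\delta_n\to0$, then
\[
V=1+\frac{2\rho}{1-\rho}\Big(1-e^{-(1-\rho)L}\Big).
\]
Thus every SAM has the worst possible factor, while a Mann term $\alpha_nx_n$ can restore convergence to $d(T)$, even if $\alpha_n\to0$. Informally, $f$ can feed oscillations of $(x_n)$ by resonance. By time $n$ the Mann term has damped those of period less than $\sqrt{v_n}$, and the surviving ones have been fed only since time $\sqrt{v_n}$.

Our second main result, Theorem \ref{thmB}, concerns a single space. If $(\eps_n)$ varies slowly, then $V_X$ equals the modulus of squareness $\xi_X(\rho)$, studied by Ben\'itez, Przes\l awski and Yost \cite{BPY}. In Hilbert spaces of dimension at least $2$, for instance, $V_X=1/\sqrt{1-\rho^2}$.

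The upper bound in Theorem \ref{thmA} builds on the recursion for distances between iterates, and its random walk interpretation, used by Cominetti, Soto and Vaisman \cite{CSV} to settle the conjecture of Baillon and Bruck \cite{BB}. We have to follow the position at which the walk ends, and not only its survival. For the lower bound, we borrow from Bravo and Cominetti \cite{BC} the idea of prescribing an orbit in $\ell_\infty$ and then extending the mappings. The orbit we prescribe is of a different kind. Section \ref{secex} applies the results to concrete parameters, including those of \cite{DL}.

\medskip
\noindent\textbf{Notation:} We write $\gamma=1-\rho$, $\Gamma=\frac{1+\rho}{1-\rho}$, $\lambda_n=1-\alpha_n$, $\Lambda_n=\sum_{k<n}\lambda_k$, $q_n=1-\gamma\eps_n$ and $M=\limsup_nn\delta_n$. Note that $\delta_n=\lambda_n\eps_n$, $\alpha_n+\lambda_nq_n=1-\gamma\delta_n$ and $\Gamma-1=2\rho/\gamma$. A support functional at $x\ne0$ is an $x^*\in X^*$ with $\norm{x^*}=1$ and $x^*(x)=\norm x$.

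\section{Preliminary notions and lemmas}

\begin{lemma}[Xu \cite{Xu}]\label{xu}
Let $s_n,c_n\ge0$ and $a_n\in[0,1]$ satisfy $s_{n+1}\le(1-a_n)s_n+o(a_n)+c_n$. If $\sum a_n=\infty$ and $\sum c_n<\infty$, then $s_n\to0$.
\end{lemma}

\begin{lemma}\label{walk}
Let $A_i,B_i$ $(0\le i<n)$ be independent $\{0,1\}$-valued random variables with mean $\lambda_i$. Put $Z=\sum_{i<n}(B_i-A_i)$ and, for $0\le N<n$,
\[
\Omega_N=\Big\{\sum_{l\le i<n}(B_i-A_i)\ge0\ \text{ for all }N\le l<n\Big\}.
\]
Then $\Prob(\Omega_N)\le(v_n-v_N)^{-1/2}$, $\ \E[(1+Z)\one_{\Omega_0}]=1$, and $\E(1+Z)^2=1+2v_n$.
\end{lemma}
\begin{proof}
The first bound holds even with the factor $1/\sqrt\pi$, by \cite[(6) and (8)]{CSV}. As $l$ decreases from $n$ to $0$, the sums $1+\sum_{l\le i<n}(B_i-A_i)$ form a martingale with steps in $\{-1,0,1\}$. It avoids $0$ exactly on $\Omega_0$, and stopping it at $0$ gives the second claim. The third is a variance computation.
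\end{proof}

The \emph{modulus of squareness} \cite{BPY} is
\[
\xi_X(\rho)=\sup\Big\{\frac{\norm{w-z}}{\norm w-1}:\ \norm y\le\rho,\ \norm w>1,\ z\in[y,w],\ \norm z=1\Big\}.
\]
We use it in the following form.

\begin{lemma}\label{xi}
$\xi_X(\rho)$ is the supremum of $\norm{x-y}/x^*(x-y)$ over all $x\ne0$, all support functionals $x^*$ at $x$, and all $y$ with $\norm y\le\rho\norm x$.
\end{lemma}
\begin{proof}
With $y,z,w$ as in the definition, write $w=z+s(z-y)$, where $s>0$. A support functional $z^*$ at $z$ gives $\norm w-1\ge sz^*(z-y)$. Hence $\xi_X(\rho)$ is at most the stated supremum.

Conversely, let $\norm x=1$, $b=x-y$ and $z_s=(x-sb)/\norm{x-sb}$ for small $s>0$. Let $w$ tend to $z_s$ along the ray from $y$ through $z_s$. A one-sided derivative of the norm is attained by a support functional, so $\norm{z_s-y}\le\xi_X(\rho)z_s^*(z_s-y)$ for some support functional $z_s^*$ at $z_s$. Adding $x^*(x)\ge z_s^*(x)$ and $z_s^*(x-sb)\ge x^*(x-sb)$ yields $z_s^*(b)\le x^*(b)$. Letting $s\to0$, we get $\norm b\le\xi_X(\rho)x^*(b)$.
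\end{proof}

\section{The iteration without fixed points}

We first dispose of the error terms.

\begin{lemma}\label{errors}
Suppose that $\norm{r_n}\le c_n+o(\delta_n)$, where $c_n\ge0$ is summable. Let $(\hat x_n)$ be the iteration with the same data and no errors. Then $\norm{x_n-\hat x_n}\to0$, hence $\norm{x_n-Tx_n}-\norm{\hat x_n-T\hat x_n}\to0$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{xu} to $\norm{x_{n+1}-\hat x_{n+1}}\le(1-\gamma\delta_n)\norm{x_n-\hat x_n}+\norm{r_n}$.
\end{proof}

For upper bounds we therefore take $r_n=0$. Then
\[
x_{n+1}=\alpha_nx_n+\lambda_ny_n,\qquad y_n=S_nx_n,\qquad S_n=\eps_nf+(1-\eps_n)T,
\]
and $S_n$ is $q_n$-Lipschitz.

\subsection{A scalar model}

The case $X=\R$, $Tt=t+1$, $f(t)=\rho t$ serves as a yardstick. It gives the sequences
\[
t_0=0,\qquad u_n=q_nt_n+1-\eps_n,\qquad t_{n+1}=\alpha_nt_n+\lambda_nu_n=(1-\gamma\delta_n)t_n+\beta_n.
\]
Put
\[
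G_n=1+\gamma t_n,\qquad \sigma_n=u_n-t_n=1-\eps_nG_n,\qquad \Delta_n=(\eps_n-\eps_{n+1})G_{n+1}.
\]
Since $t_{n+1}-t_n=\lambda_n\sigma_n=\lambda_n-\delta_nG_n$, we have
\begin{equation}\label{sigma}
\sigma_{n+1}=(1-\gamma\delta_n)\sigma_n+\Delta_n,\qquad \Lambda_n=t_n+\sum_{k<n}\delta_kG_k.
\end{equation}
It follows that $\sigma_n,\Delta_n\in[0,1]$ and $0\le t_{n+1}-t_n\le1$. Also $t_n\to\infty$, because a bounded $(t_n)$ would give $\sigma_n\to1$ and hence increments eventually at least $\beta/2$. From \eqref{sigma}, (H0) and (H2) we get, for $m\le n$,
\begin{equation}\label{two}
\beta(n-m)\le t_n+G_n\sum_{m\le k<n}\delta_k,\qquad\qquad \sum_{n/2\le k<n}\delta_k\ge\beta\lfloor n/2\rfloor\delta_n.
\end{equation}
Finally, define $\tau_0=1$ and $\tau_{n+1}=(1-\gamma\delta_n)\tau_n+\eps_n-\eps_{n+1}$. By Lemma \ref{xu}, $\tau_n\to0$.

\subsection{Main technical lemma}

\begin{lemma}\label{main}
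Let $r_n=0$ for all $n$. For an arbitrary $p\in X$, put $d_p=\norm{p-Tp}$ and $K=\max\{\norm{x_0-p},\norm{f(p)-p}/\gamma\}$. Then, for all $n\in\N$,
\begin{align}
\norm{y_n-x_0}&\le d_pu_n+2K,\label{m1}\\
\norm{Tx_n-f(x_n)}&\le\Gamma d_pG_n+2K,\label{m2}\\
\norm{y_n-x_n}&\le\Gamma d_p\sigma_n+2K\tau_n,\label{m3}\\
\norm{Tx_n-y_n}&\le\Gamma d_p(1-\sigma_n)+2K\eps_n,\label{m4}\\
\norm{Tx_n-x_n}&\le\Gamma d_p+2K(\tau_n+\eps_n).\label{m5}
\end{align}
In particular, $V\le\Gamma$.
\end{lemma}
\begin{proof}
For every $x$ we have $\norm{f(x)-p}\le\rho\norm{x-p}+\gamma K$ and $\norm{Tx-p}\le\norm{x-p}+d_p$. By induction, $\norm{x_n-p}\le K+d_pt_n$ and $\norm{y_n-p}\le K+d_pu_n$. This gives \eqref{m1}. It also gives $\norm{Tx_n-f(x_n)}\le2K+d_p(1+(1+\rho)t_n)$, hence \eqref{m2}. The identity
\[
y_{n+1}-x_{n+1}=\alpha_n(y_n-x_n)+(S_nx_{n+1}-S_nx_n)+(S_{n+1}-S_n)x_{n+1}
\]
yields
\[
\norm{y_{n+1}-x_{n+1}}\le(1-\gamma\delta_n)\norm{y_n-x_n}+(\eps_n-\eps_{n+1})\norm{Tx_{n+1}-f(x_{n+1})}.
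\]
So \eqref{m3} follows by induction from \eqref{m1} at $n=0$, \eqref{m2} and \eqref{sigma}. As $Tx_n-y_n=\eps_n(Tx_n-f(x_n))$, we get \eqref{m4} from \eqref{m2}. Adding \eqref{m3} and \eqref{m4} gives \eqref{m5}. Finally, let $n\to\infty$ and take the infimum over $p$.
\end{proof}

\subsection{The effect of the Mann term}

\begin{proposition}\label{upper}
Assume that $L<\infty$. Then $M\le2L/\beta$ and $c_*:=\liminf_ku_k/(1+\Lambda_k)>0$, with $c_*=1$ if $M=0$. For every $\eta\in(0,1)$,
\[
V\le\Gamma-(\Gamma-1)\,c_*(1-\eta)\exp\big(-\gamma(L+M\ln(1/\eta)+\eta)\big).
\]
\end{proposition}
\begin{proof}
By (H1), $L<\infty$ forces $v_n\to\infty$. Since $\sqrt{v_n}\le n/2$, the second inequality in \eqref{two} gives $M\le2L/\beta$. The first one, with $m=\lceil n/2\rceil$, gives $n=O(t_n)$, so $c_*>0$. If $M=0$, then $\delta_kG_k\to0$, and \eqref{sigma} gives $t_n/\Lambda_n\to1$. Thus $c_*=1$ in this case.

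Let $d>d(T)$ and choose $p$ with $d_p<d$. By \eqref{m2} and $G_j\to\infty$, there is $N$ such that
\begin{equation}\label{absorb}
\norm{Tx_j-f(x_j)}\le\Gamma dG_j+2K\one_{\{j<N\}}\qquad(j\in\N).
\end{equation}

\emph{Step 1: a recursion for pairs.} Put $y_{-1}=x_0$, $u_{-1}=0$, $\lambda_{-1}=1$ and $\pi^m_j=\lambda_j\prod_{j<i<m}\alpha_i$ for $-1\le j<m$. Then $\sum_j\pi_j^m=1$ and $x_m=\sum_j\pi^m_jy_j$. For $0\le j<k$ we have, as in \cite[Proposition 2]{CSV},
\begin{equation}\label{pairs}
x_k-x_j=\sum_{j\le k'<k}\pi^k_{k'}(y_{k'}-x_j)=\sum_{-1\le j'<j}\ \sum_{j\le k'<k}\pi^j_{j'}\pi^k_{k'}(y_{k'}-y_{j'}).
\end{equation}
The same identities hold with $t,u$ in place of $x,y$. Define
\[
F(j,k)=\Gamma d\,(u_k-u_j)-\norm{y_k-y_j}\qquad(-1\le j<k).
\]
By \eqref{m1}, $F(-1,k)\ge(\Gamma-1)du_k-2K$. For $j\ge0$ we have
\begin{align*}
\norm{y_k-y_j}&\le q_k\norm{x_k-x_j}+(\eps_j-\eps_k)\norm{Tx_j-f(x_j)},\\
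u_k-u_j&=q_k(t_k-t_j)+(\eps_j-\eps_k)G_j.
\end{align*}
Together with \eqref{absorb} and \eqref{pairs}, these give
\begin{equation}\label{Frec}
F(j,k)\ge q_k\sum_{-1\le j'<j}\ \sum_{j\le k'<k}\pi^j_{j'}\pi^k_{k'}F(j',k')-2K\one_{\{j<N\}}.
\end{equation}
Moreover, $\Gamma d\sigma_n-\norm{y_n-x_n}\ge\sum_j\pi^n_jF(j,n)$.

\emph{Step 2: unfolding the recursion.} Let $n>N$ and take $A_i,B_i$ as in Lemma \ref{walk}. Let $A(m)$ be the largest $i<m$ with $A_i=1$, or $-1$ if there is none. Define $B(m)$ likewise. Both have the law $(\pi^m_j)_j$.

Start a chain at $(A(n),n)$. From $(j,k)$ with $j\ge0$, it moves to $(A(j),B(k))$ if $B(k)\ge j$, and is killed otherwise. It stops when $j=-1$. Each move reads only variables not read before, so the transition probabilities are the weights in \eqref{Frec}.

The $r$-th move is allowed precisely when the $r$-th largest index with $B_i=1$ exists and is at least the $r$-th largest index with $A_i=1$. Hence the chain reaches a pair with $j<N$ exactly on $\Omega_N$, and it visits at most $N+1$ such pairs. It reaches a pair $(-1,\kappa)$ exactly on $\Omega_0$. On $\Omega_0$, let $Q$ be the product of the $q_k$ over the pairs $(j,k)$ from which a move was made. Unfolding \eqref{Frec}, we obtain
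\[
\Gamma d\sigma_n-\norm{y_n-x_n}\ge(\Gamma-1)d\,\E[Qu_\kappa\one_{\Omega_0}]-2K(N+1)\Prob(\Omega_N).
\]
The last term tends to $0$ by Lemma \ref{walk}. Combining this with \eqref{m4} gives
\begin{equation}\label{gain}
\norm{Tx_n-x_n}\le d\big(\Gamma-(\Gamma-1)\E[Qu_\kappa\one_{\Omega_0}]\big)+o(1).
\end{equation}

\emph{Step 3: the expectation.} On $\Omega_0$ we have $\sum_{\kappa\le i<n}B_i=\sum_{i<n}A_i$, so $Z=\sum_{i<\kappa}B_i\le\kappa$. The event $\Omega_0\cap\{\kappa=k\}$, and the value of $Q$ on it, do not depend on $(B_i)_{i<k}$. Put $H=\lfloor\eta\sqrt{v_n}\rfloor$, which tends to $\infty$, and $c_H=\inf_{k\ge H}u_k/(1+\Lambda_k)$. Since $\E\sum_{i<k}B_i=\Lambda_k$,
\[
\E[Qu_\kappa\one_{\Omega_0}]\ge c_H\,\E[Q(1+\Lambda_\kappa)\one_{\Omega_0\cap\{\kappa\ge H\}}]=c_H\,\E[Q(1+Z)\one_{\Omega_0\cap\{\kappa\ge H\}}].
\]
By Lemma \ref{walk},
\[
\E[(1+Z)\one_{\Omega_0\cap\{\kappa\ge H\}}]\ge1-H\,\Prob(\Omega_0)\ge1-\eta.
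\]
Let $W$ be the event $\sum_{H\le i<n}\eps_iB_i>\sum_{H\le i<n}\delta_i+\eta$. As $\eps_i=O(1/i)$, Hoeffding's inequality \cite{Ho} gives
\[
\Prob(W)\le\exp\Big(-2\eta^2\Big/\sum_{i\ge H}\eps_i^2\Big)\le e^{-cH}
\]
for some $c>0$ independent of $n$. Therefore $\E[|1+Z|\one_W]\le\sqrt{1+2v_n}\,e^{-cH/2}\to0$. On $(\Omega_0\cap\{\kappa\ge H\})\setminus W$, the inequality $\ln q_i\ge-\gamma\eps_i/q_H$ for $i\ge H$ yields
\[
Q\ge q_n\prod_{H\le i<n}q_i^{B_i}\ge q_n\exp\Big(-\frac\gamma{q_H}\Big(\sum_{H\le i<n}\delta_i+\eta\Big)\Big).
\]
Finally, $\limsup_n\sum_{H\le i<n}\delta_i\le L+M\ln(1/\eta)$. Insert these estimates in \eqref{gain} and let $d$ decrease to $d(T)$.
\end{proof}

\subsection{Resonant mappings}

Call $R>0$ \emph{admissible} if there are integers $m_l<n_l$ $(l\in\N)$ with
\begin{equation}\label{adm}
m_l\to\infty,\qquad\sum_{m_l\le k<n_l}\delta_k\ge R,\qquad\frac{v_{n_l}-v_{m_l}}{t_{m_l}^2}\to0.
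\end{equation}

\begin{lemma}\label{windows}
If $L=\infty$ or $M=0$, every $R\in(0,L)$ is admissible. If $M>0$, every $R\in(0,\beta M/2)$ is admissible.
\end{lemma}
\begin{proof}
Suppose that $R>0$ is not admissible. Then there are $c>0$ and $m_0\ge1$ such that
\begin{equation}\label{nonadm}
m\ge m_0\ \text{ and }\sum_{m\le k<n}\delta_k\ge R\quad\Longrightarrow\quad v_n-v_m\ge ct_m^2.
\end{equation}
Let $m_{i+1}$ be the least $n$ with $\sum_{m_i\le k<n}\delta_k\ge R$. By \eqref{two}, there is a constant $C$ such that $n-m_i\le Ct_n$ whenever $m_i\le n\le m_{i+1}$. Hence
\[
ct_{m_i}^2\le v_{m_{i+1}}-v_{m_i}\le m_{i+1}-m_i\le Ct_{m_{i+1}}.
\]
So $v_n\to\infty$, and $t_{m_{i+1}}\ge2t_{m_i}$ for large $i$. Summing a geometric series gives $m_i=O(t_{m_i})$. It follows that $t_n\ge c'n$ for some $c'>0$ and all large $n$. As $\delta_n\le1/G_n$, we get $M<\infty$.

Choose $C'>1$ with $c(c'C')^2>1$. By \eqref{nonadm}, $\sum_{C'\sqrt{v_n}\le k<n}\delta_k<R$ for large $n$. Therefore $L\le R+M\ln C'<\infty$. Since $C'\sqrt{v_n}\le n/2$ eventually, \eqref{two} also gives $\beta M/2\le R$. Both claims follow.
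\end{proof}

\begin{proposition}\label{lower}
If $\rho>0$ and $R$ is admissible, then $V_{\ell_\infty}\ge1+(\Gamma-1)(1-e^{-\gamma R})$.
\end{proposition}
\begin{proof}
Fix $\theta\in(0,1)$ and put $\mu=\theta(\Gamma-1)$. Decreasing $n_l$ if necessary, we may assume that the sums in \eqref{adm} are at most $R+1$.

\emph{Step 1: small oscillations with large velocity.} Put $\omega_l=t_{m_l}^{-1/2}(1+v_{n_l}-v_{m_l})^{-1/4}$. By \eqref{adm},
\begin{equation}\label{omega}
\omega_l\to0,\qquad\omega_l^2(v_{n_l}-v_{m_l})\to0,\qquad1/\omega_l=o(t_{m_l}).
\end{equation}
We discard finitely many $l$ so that $\omega_l\le\beta$. For a given $l$, write $\omega=\omega_l$ and $\chi_k=\alpha_k+\lambda_kq_ke^{\ii\omega}$. Define complex numbers by $z_0=g_0=0$ and
\[
h_k=q_ke^{\ii\omega}z_k+g_k-z_k,\qquad z_{k+1}=z_k+\lambda_kh_k.
\]
Here $g_{k+1}=g_k$ unless $m_l\le k<n_l$. For such $k$, the increment $g_{k+1}-g_k$ has modulus $\mu\Delta_k$ and the argument of $\chi_kh_k$ (any argument if $\chi_kh_k=0$). Note that $z_k=0$ for $k\le m_l$.

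By \eqref{sigma}, the total variation of $(g_k)$ is at most $\mu(R+2)$. Put $\zeta_k=g_k/(1-q_ke^{\ii\omega})$. The sequence $(q_k)$ is monotone, and
\[
|1-qe^{\ii\omega}|\ge\sin\omega,\qquad\int_\R|1-qe^{\ii\omega}|^{-2}\,dq=\frac\pi{\sin\omega}.
\]
So the total variation of $(\zeta_k)$ is at most $(1+\pi)\mu(R+2)/\sin\omega$. Since $z_{k+1}-\zeta_k=\chi_k(z_k-\zeta_k)$ and $|\chi_k|\le1$, each $|z_k|$ is at most twice this variation. By \eqref{omega},
\begin{equation}\label{small}
\sup_k|z_k|=o(t_{m_l})\qquad(l\to\infty).
\end{equation}
Next,
\[
h_{k+1}=\chi_kh_k+(g_{k+1}-g_k)+\gamma(\eps_k-\eps_{k+1})e^{\ii\omega}z_{k+1}.
\]
By \eqref{small} and the choice of arguments, $|h_{k+1}|\ge|\chi_k||h_k|+(\mu-o(1))\Delta_k$, uniformly for $m_l\le k<n_l$. From $|\chi_k|^2\ge(1-\gamma\delta_k)^2-\alpha_k\lambda_k\omega^2$ and $1-\gamma\delta_k\ge\beta$ we get
\[
|\chi_k|\ge(1-\gamma\delta_k)(1-\alpha_k\lambda_k\omega^2/\beta^2).
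\]
Using \eqref{omega} and then \eqref{sigma}, we conclude that
\[
|h_{n_l}|\ge(\mu-o(1))\sum_{m_l\le k<n_l}\Delta_k\prod_{k<j<n_l}(1-\gamma\delta_j)\ge\mu(\sigma_{n_l}-e^{-\gamma R})-o(1).
\]

We now collect all $l$. From here on, $z_k,g_k,h_k$ denote the vectors whose $l$-th entries are the numbers just defined. They lie in the space $Y$ of bounded complex sequences with the supremum norm. Let $U$ be the isometry of $Y$ that multiplies the $l$-th entry by $e^{\ii\omega_l}$. Then $h_k=q_kUz_k+g_k-z_k$, $z_{k+1}=z_k+\lambda_kh_k$, and
\begin{equation}\label{osc}
\norm{g_{k+1}-g_k}\le\mu\Delta_k,\qquad\norm{z_k}=o(t_k),\qquad\norm{h_{n_l}}\ge\mu(\sigma_{n_l}-e^{-\gamma R})-o(1).
\end{equation}
The middle estimate follows from \eqref{small}, as the $l$-th entry of $z_k$ vanishes for $k\le m_l$. Fix a countable set $\Phi$ of real-linear functionals on $Y$ such that $\sup_{\phi\in\Phi}\phi(z)=\norm z$ for all $z\in Y$.

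\emph{Step 2: an orbit in $\ell_\infty$.} Put $s_k=\theta G_k/\gamma$, so that $2\rho s_k=\mu G_k$. We index the coordinates of $\ell_\infty$ by a symbol $*$ and by the pairs $(\phi,s)$ with $\phi\in\Phi$ and $s\in\{s_k:k\in\N\}$. Define $a_n,b_n\in\ell_\infty$, the intended values of $T$ and $f$, by
\begin{align*}
a_n(*)&=(t_n+1)/\theta,& a_n(\phi,s)&=t_n+1+\phi(Uz_n),\\
b_n(*)&=\rho t_n/\theta,& b_n(\phi,s)&=\rho\big(t_n-2\min\{t_n,s\}+\phi(Uz_n)\big).
\end{align*}
Let $x_0=0$, $y_n=\eps_nb_n+(1-\eps_n)a_n$ and $x_{n+1}=\alpha_nx_n+\lambda_ny_n$. Then $x_n(*)=t_n/\theta$.

Fix a coordinate $(\phi,s)$ and put $w_n=-2\rho\eps_n\min\{t_n,s\}-\phi(g_n)$. We have $y_n(\phi,s)=u_n+\phi(z_n+h_n)+w_n$. By induction,
\begin{equation}\label{edef}
(y_n-x_n)(\phi,s)=\sigma_n+\phi(h_n)+e_n,\qquad\text{where}\quad e_0=0,\quad e_{n+1}=\alpha_ne_n+w_{n+1}-w_n.
\end{equation}
We always have $w_{n+1}-w_n\ge-2-\Gamma$, so $e_n\ge-(2+\Gamma)/\beta$.

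Now let $k$ be large and $s=s_k$. Let $i_k$ be the least index with $t_{i_k}\ge s_k$. For $i_k\le n<k$, \eqref{osc} gives
\[
w_{n+1}-w_n\ge(\eps_n-\eps_{n+1})(\mu G_k-\mu G_{n+1})\ge0.
\]
Hence $e_n\ge-\frac{2+\Gamma}\beta(1-\beta)^{n-i_k}$ for $i_k\le n\le k$. Say that $j\le k$ is \emph{near} $k$ if $t_j\ge\frac{1+\theta}2t_k$. For such $j$ we have
\[
j-i_k\ge t_j-t_{i_k}\ge\tfrac{1-\theta}2\,t_k-1/\gamma-1>0.
\]
So, with a constant $C$ independent of $j$, $k$ and $\phi$,
\begin{equation}\label{nu}
\sum_{n=j}^k\max\{-e_n,0\}\le\nu_k:=C(1-\beta)^{(1-\theta)t_k/2}\qquad\text{at the coordinate }(\phi,s_k).
\end{equation}

\emph{Step 3: the mappings.} For $j<k$, put $D(j,k)=t_k-t_j+\norm{z_k-z_j}$. Let $k\ge N$, where $N$ is sufficiently large. If $j$ is near $k$, then \eqref{edef} gives
\[
(x_k-x_j)(\phi,s_k)=t_k-t_j+\phi(z_k-z_j)+\sum_{j\le n<k}\lambda_ne_n.
\]
By \eqref{nu}, $\norm{x_k-x_j}\ge D(j,k)-\nu_k$. If $j$ is not near $k$, then $t_k-t_j\ge\frac{1-\theta}2t_k$, while $\norm{z_k-z_j}=o(t_k)$ uniformly in $j$. The coordinate $*$ then gives $\norm{x_k-x_j}\ge(t_k-t_j)/\theta\ge D(j,k)$. This second case includes $j=0$.

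The function $t\mapsto t-2\min\{t,s\}$ is $1$-Lipschitz. Consequently, for $j<k$ in $I=\{0\}\cup\{n:n\ge N\}$,
\[
\norm{a_k-a_j}\le\norm{x_k-x_j}+\nu_k,\qquad\norm{b_k-b_j}\le\rho(\norm{x_k-x_j}+\nu_k),
\]
and $\nu_k$ can be omitted if $j=0$. Following McShane \cite{Mc}, define for every coordinate $\iota$
\[
(Tx)(\iota)=\inf_{k\in I}\big(a_k(\iota)+\norm{x-x_k}\big),\qquad f(x)(\iota)=\inf_{k\in I}\big(b_k(\iota)+\rho\norm{x-x_k}\big).
\]
Then $T0=a_0$ and $f(0)=b_0$. So $T$ and $f$ map $\ell_\infty$ into itself, $T$ is nonexpansive, $f$ is a $\rho$-contraction, and $d(T)\le\norm{a_0}=1/\theta$. Since $(\nu_k)$ is nonincreasing, $\norm{Tx_n-a_n}\le\nu_n$ and $\norm{f(x_n)-b_n}\le\nu_n$ for $n\ge N$.

Thus $(x_n)$ satisfies \eqref{iter} with $\norm{r_n}\le\nu_n$ for $n\ge N$. From $\beta\le\beta_n=t_{n+1}-t_n+\gamma\delta_nt_n$ we get
\[
\beta\nu_n\le\nu_n(t_{n+1}-t_n)+\delta_nt_n\nu_n.
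\]
The first term is summable, because $\nu_n$ decays exponentially in $t_n$ and $t_{n+1}-t_n\le1$. The second is $o(\delta_n)$. Hence Lemma \ref{errors} applies.

\emph{Step 4: the residual.} For large $n$ we have $s_n\le t_n$, so
\[
(a_n-b_n)(\phi,s_n)=(1+\mu)G_n+\gamma\phi(Uz_n).
\]
Evaluate $a_n-x_n=\eps_n(a_n-b_n)+(y_n-x_n)$ at $(\phi,s_n)$ and take the supremum over $\phi$. We use $\eps_nG_n=1-\sigma_n$, $\eps_n\norm{z_n}\to0$, \eqref{edef}, and \eqref{nu} with $j=k=n$. The result is
\[
\norm{a_n-x_n}\ge1+\mu(1-\sigma_n)+\norm{h_n}-o(1).
\]
For $n=n_l$, the right-hand side is at least $1+\mu(1-e^{-\gamma R})-o(1)$, by \eqref{osc}. By Lemma \ref{errors}, the same asymptotic bound holds for the residuals of the error-free iteration. Therefore $V_{\ell_\infty}\ge\theta\big(1+\mu(1-e^{-\gamma R})\big)$. Let $\theta\to1$.
\end{proof}

\section{Main theorems}

Recall that (H0)--(H2) are in force and that $L$ is given by \eqref{defL}.

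\begin{theorem}\label{thmA}
Let $\rho\in(0,1)$. Then $1\le V\le\frac{1+\rho}{1-\rho}$, and the following hold.
\begin{enumerate}
\item We have $\norm{x_n-Tx_n}\to d(T)$ for all $X$, $T$, $f$, $x_0$ and all summable errors if and only if $L=0$.
\item $V=\frac{1+\rho}{1-\rho}$ if and only if $L=\infty$.
\item If $n\delta_n\to0$, then, with the convention $e^{-\infty}=0$,
\[
V=1+\frac{2\rho}{1-\rho}\Big(1-e^{-(1-\rho)L}\Big).
\]
\end{enumerate}
All the lower bounds are realized in $X=\ell_\infty$, without error terms.
\end{theorem}
\begin{proof}
Lemma \ref{main} gives $V\le\Gamma$. If $L=\infty$, every $R>0$ is admissible by Lemma \ref{windows}, and Proposition \ref{lower} gives $V=\Gamma$. If $L<\infty$, Proposition \ref{upper} gives $V<\Gamma$. This proves 2, and also 3 when $L=\infty$.

Suppose that $M=0$ and $L<\infty$. Letting $\eta\to0$ in Proposition \ref{upper} gives $V\le\Gamma-(\Gamma-1)e^{-\gamma L}$. For $L=0$ this says that $V=1$. For $L>0$, the reverse inequality follows from Lemma \ref{windows} and Proposition \ref{lower} by letting $R$ increase to $L$. This proves 3.

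If $L=0$, then $M=0$ by Proposition \ref{upper}, so $V=1$ by 3. If $L>0$, Lemma \ref{windows} provides an admissible $R>0$, whether or not $M=0$. Then $V>1$ by Proposition \ref{lower}. This proves 1.
\end{proof}

The second theorem uses a slow variation condition of the type introduced by Lions \cite{Li}.

\begin{theorem}\label{thmB}
Assume, furthermore, that
\begin{equation}\label{slow}
\frac{\eps_n-\eps_{n+1}}{\delta_n\eps_{n+1}}\to0.
\end{equation}
Then $V_X=\xi_X(\rho)$ for every normed space $X\ne\{0\}$ and every $\rho\in[0,1)$. The supremum defining $V_X$ is approached with $T$ affine and $f$ linear, both of rank at most one.
\end{theorem}
\begin{proof}
Since $G_{n+1}\le1/\eps_{n+1}$, condition \eqref{slow} gives $\Delta_n=o(\delta_n)$. So $\sigma_n\to0$ by \eqref{sigma} and Lemma \ref{xu}. By \eqref{m3}, $y_n-x_n\to0$ for every error-free iteration.

Write $\xi=\xi_X(\rho)\ge1$ and fix $p\in X$. If $x_n=p$, the residual equals $d_p$. Otherwise, let $x^*$ be a support functional at $x_n-p$ and put $b=(x_n-p)-(f(x_n)-f(p))$. Then $\norm b\le\xi x^*(b)$ by Lemma \ref{xi}, and
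\[
x^*(Tx_n-x_n)\le\norm{Tx_n-p}-\norm{x_n-p}\le d_p.
\]
Moreover,
\[
(1-\eps_n)(Tx_n-x_n)=\eps_nb+g,\qquad\text{where}\quad g=y_n-x_n+\eps_n(p-f(p)).
\]
It follows that
\[
(1-\eps_n)\norm{Tx_n-x_n}\le\xi x^*(\eps_nb)+\norm g\le\xi(1-\eps_n)d_p+(1+\xi)\norm g.
\]
As $g\to0$ and $p$ is arbitrary, $V_X\le\xi$.

Conversely, let $\norm x=1$, let $x^*$ be a support functional at $x$, and let $\norm y\le\rho$. Define
\[
Tz=(x^*(z)+1)x,\qquad f(z)=x^*(z)y.
\]
Then $T$ is nonexpansive and $f$ is a $\rho$-contraction. We have $d(T)=1$, because $x^*(Tz-z)=1$ for all $z$ and $T0=x$. Now
\[
Tx_n-x_n=(y_n-x_n)+\eps_n(Tx_n-f(x_n))=\eps_nx^*(x_n)(x-y)+o(1).
\]
Applying $x^*$ shows that $\eps_nx^*(x_n)\to1/x^*(x-y)$. Hence $\norm{Tx_n-x_n}\to\norm{x-y}/x^*(x-y)$, and Lemma \ref{xi} gives $V_X\ge\xi$.
\end{proof}

The properties of $\xi_X$ established in \cite{BPY} now become statements about the iteration. We write $V_X(\rho)$ to display the dependence on $\rho$.

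\begin{corollary}
Assume \eqref{slow}, and let $\dim X\ge2$ and $\rho\in(0,1)$. Then:
\begin{enumerate}
\item $V_X(\rho)\ge1/\sqrt{1-\rho^2}$, with equality if and only if $X$ is an inner product space;
\item $V_X(\rho)<\frac{1+\rho}{1-\rho}$ if and only if $X$ is uniformly non-square;
\item $X$ is uniformly smooth if and only if $V_X(\rho)=1+o(\rho)$ as $\rho\to0$;
\item $X$ is uniformly convex if and only if $(1-\rho)V_X(\rho)\to0$ as $\rho\to1$.
\end{enumerate}
\end{corollary}

Two cases are not settled by these theorems. If $0<L<\infty$ and $n\delta_n\not\to0$, we obtain bounds placing $V$ strictly between $1$ and $\Gamma$, but not its value. We also do not compute $V_X$ for a general fixed space when \eqref{slow} fails.

\subsection{The Kanzow--Shehu iteration}

If $f$ is constant, then $\rho=0$ and $\Gamma=1$. By Lemmas \ref{errors} and \ref{main}, $\norm{x_n-Tx_n}\to d(T)$ in every normed space. So the loss described above is due entirely to the viscosity term.

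For arbitrary $\rho$, the same lemmas show that $(x_n)$ is $T$-asymptotically regular if and only if $d(T)=0$. Under (H0)--(H2), this needs neither a fixed point nor the condition $\beta_n\to1$ used in \cite{DL}.

\subsection{The sequential averaging method}

If $\alpha_n=0$ for all $n$, then $v_n=0$, and $L=\infty$ by (H1). Theorem \ref{thmA} gives the following.

\begin{corollary}
For every nonincreasing $(\delta_n)\subseteq(0,1)$ with $\delta_n\to0$ and $\sum\delta_n=\infty$, SAM has $V=\frac{1+\rho}{1-\rho}$.
\end{corollary}

\section{Examples}\label{secex}

\subsection{Example 1}\label{ex1}

Consider the parameters of \cite[Example 3]{DL}:
\[
\alpha_n=\frac1{n+J},\qquad\delta_n=\frac2{\gamma(n+J)},\qquad\beta_n=1-\alpha_n-\delta_n,\qquad J>1+\frac2\gamma.
\]
Here $\eps_n=\frac2{\gamma(n+J-1)}\le\frac{J-1}{n+J-1}$, and an induction gives $\tau_n\le\frac{J-1}{n+J-1}$. For $r_n=0$, inequality \eqref{m5} extends the linear rate of \cite{DL} from fixed points to all points $p\in X$:
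\[
\norm{x_n-Tx_n}\le\frac{1+\rho}{1-\rho}\norm{p-Tp}+\frac{4(J-1)}{n+J-1}\max\Big\{\norm{x_0-p},\frac{\norm{f(p)-p}}{1-\rho}\Big\}.
\]
Since $v_n=O(\ln n)$, we have $L=\infty$. So the coefficient of $\norm{p-Tp}$ is optimal.

Convergence to $d(T)$ already fails in the Euclidean plane. Take $T(s,s')=(s+1,0)$ and $f(s,s')=(0,\rho s)$, so that $d(T)=1$. Suppose that $\beta_n\to1$ and $n\delta_n\to c\in(0,\infty)$, as happens above. Then $x_n=(s_n,s_n')$ satisfies
\[
s_{n+1}=(1-\delta_n)s_n+\beta_n,\qquad s'_{n+1}=\alpha_ns_n'+\rho\delta_ns_n.
\]
Hence $s_n/n\to1/(1+c)$ and $s_n'\to\rho c/(1+c)$. The residuals converge to $\sqrt{1+\rho^2c^2/(1+c)^2}$, which exceeds $1$ if $\rho>0$.

\subsection{Example 2}

Let $a\in(0,1)$, $c>0$, let $J$ be large, and put
\[
\alpha_n=\frac1{2(n+1)^a},\qquad\eps_n=\frac c{(n+J)\ln(n+J)},\qquad\delta_n=(1-\alpha_n)\eps_n,\qquad\beta_n=1-\alpha_n-\delta_n.
\]
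Then $n\delta_n\to0$ and $\ln\sqrt{v_n}\sim\frac{1-a}2\ln n$, so $L=c\ln\frac2{1-a}$. By Theorem \ref{thmA},
\[
V=1+\frac{2\rho}{1-\rho}\bigg(1-\Big(\frac{1-a}2\Big)^{c(1-\rho)}\bigg).
\]
If $\eps_n$ is divided by $\ln\ln(n+J)$, then (H1) still holds and $L=0$. The residuals then converge to $d(T)$ in every normed space and for every contraction $f$. Both choices satisfy all the conditions on the parameters in \cite[Theorem 4.3]{DL}, including $\beta_n\to1$.

\subsection{Example 3}

Let $\alpha_n=\alpha\in[0,1)$, $\delta_n=(1-\alpha)(n+2)^{-a}$ with $a\in(0,1)$, and $\beta_n=1-\alpha-\delta_n$. The quotient in \eqref{slow} is $O(n^{a-1})$. By Theorem \ref{thmB}, in every normed space,
\[
d(T)\le\liminf_{n\to\infty}\norm{x_n-Tx_n}\le\limsup_{n\to\infty}\norm{x_n-Tx_n}\le\xi_X(\rho)\,d(T),
\]
and the constant $\xi_X(\rho)$ cannot be lowered.

\end{document}
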